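# Dynamic Online Eigenvector Tracking with Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well an extreme eigenvector of a changing $n\times n$ matrix can be tracked with $K$ gradient queries, i.e., matrix-vector products, per round. The problem is nonconvex, and the matrices may change arbitrarily. Suppose the eigenvector has path length $P$ and squared path length $S$, and the eigengap is at least $\gamma\ge0$. We show that perturbed online gradient descent has expected dynamic regret $O\big((1+\min\{P,S/\gamma\})\log(nT)\big)$ over $T$ rounds, using one query per round, any starting point and no knowledge of $P$, $S$ or $\gamma$. In high dimension this is optimal, including the logarithm. When the optimal values are known, we determine the minimax regret for every $K$ up to constant factors. With a random learning rate, the same algorithm has regret $\tilde O(\sqrt{T(1+P)})$ against arbitrary comparators of path length $P$, in linear memory. Previous methods with this guarantee decompose an $n\times n$ matrix in every round.

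## 1 Introduction

Online gradient descent on the unit sphere, known as Oja's algorithm [1], is a basic tool for online PCA and adaptive signal processing. Its task can be written as a game. In round $t$, the learner submits a unit vector $\mathbf x_t\in\mathbb R^n$ and pays $f_t(\mathbf x_t)=\mathbf x_t^\top\mathbf A_t\mathbf x_t$, where $0\preceq\mathbf A_t\preceq\mathbf I$. It then queries $K$ gradients of $f_t$. Replacing $\mathbf A_t$ by $\mathbf I-\mathbf A_t$ gives the leading eigenvector problem.

Let $\lambda_t$ be the smallest eigenvalue of $\mathbf A_t$, and let $\mathbf u_t$ be a corresponding unit eigenvector. Tracking is measured by the dynamic regret
$$R_T^\ast=\sum_{t=1}^T\big(f_t(\mathbf x_t)-\lambda_t\big).$$
The difficulty of an environment is measured by the *path length* and the *squared path length*
$$\mathcal P_T^\ast=\sum_{t=2}^T\|\mathbf u_t-\mathbf u_{t-1}\|,\qquad \mathcal S_T^\ast=\sum_{t=2}^T\|\mathbf u_t-\mathbf u_{t-1}\|^2 .$$

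For smooth and strongly convex losses, Zhang et al. [2] obtained regret $O(\min\{\mathcal P_T^\ast,\mathcal S_T^\ast\})$ by running an inner loop in each round. Zhao, Zhu, Liu and Yin [3] observed that the inner loop can be removed. One step contracts the error only slightly, but unrolling the contraction across rounds gives a geometrically weighted sum of drifts, and this is enough.

That argument does not apply directly to eigenvectors. Every eigenvector is a stationary point, so no global contraction exists. Even a slow drift can make the target orthogonal to everything the learner has seen. To our knowledge, it was open whether one query per round permits such a bound here, and how much further queries help. **We show that one query gives regret $O\big((1+\min\{\mathcal P_T^\ast,\mathcal S_T^\ast/\gamma\})\log(nT)\big)$, and we find the optimal trade-off between regret and queries.** Table 1 lists the results.

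**Table 1.** Here $P$ and $S$ bound the path length and squared path length of the comparators, and $\ell=\log(2nT)$.

| Algo. | Comparators | Dynamic regret, up to constants | Queries |
|---|---|---|---|
| Lanczos in each round | minimizers | $1+S$ | $O(\ell/\sqrt\gamma)$ |
| Theorem 3 | minimizers | $\ell\,(1+\min\{P,S/\gamma\})$ | $1$ |
| Theorem 4 ($\lambda_t$ known) | minimizers | $\big(1+\frac{\ell}{1+K\sqrt\gamma}\big)\big(1+\min\{P,S+\frac{S}{K^2\gamma}\}\big)$ | $K$ |
| [4] | arbitrary | $\sqrt{T(1+P)\ell}$ | whole matrix |
| [5] with periodic restarts | arbitrary | $\tilde O(\sqrt T+T^{2/3}P^{1/3})$ | $1$ |
| Theorem 6 | arbitrary | $\sqrt{T(1+P)\ell\log(2T)}$ | $1$ |

Blind image deblurring illustrates the model. Two cameras record $\mathbf y_i=\mathbf h_i*\mathbf s$ for an unknown scene $\mathbf s$. Since $\mathbf h_2*\mathbf y_1=\mathbf h_1*\mathbf y_2$, the pair of blur kernels is a null vector of a positive semidefinite matrix built from the images [6]. In a video, a new scene changes this matrix completely, while the kernels may barely move. Here $\lambda_t=0$, and the eigengap can be very small.

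Section 2 discusses earlier work, and Section 3 gives the model and the algorithm. Section 4 develops the framework, Section 5 derives the upper and lower bounds, and Section 6 concludes. Proofs are in the appendix.

## 2 Related work

### 2.1 Regrets for eigenvectors in the static environment.

Matrix multiplicative weights has regret $O(\sqrt{T\log n})$ [7]. Its sketches [8, 9] avoid eigendecompositions, but run an inner loop on the accumulated matrix. Garber [10] asked whether plain gradient steps can minimize regret. This was recently answered in [5], where Oja's algorithm with a heavy-tailed random learning rate is shown to be nearly optimal against a fixed comparator.

Theorem 6 adopts that type of learning rate and the idea of averaging over it. Our proof of the averaging inequality follows the complex-analytic view of matrix products in [11]. The new part is the treatment of a moving comparator.

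For a single matrix in high dimension, $\Omega(\log n/\sqrt\gamma)$ products are needed to find an extreme eigenvector [12]. Our lower bound uses a version of the reduction to Krylov methods in [13], and spectra on Chebyshev nodes as in [14].

### 2.2 Regrets for eigenvectors in the dynamic environment.

Adaptive regret for online PCA is studied in [15, 16], and path-length regret over density matrices in [4]. These methods store and decompose $n\times n$ matrices. The guarantees we know for inexpensive trackers limit the change in every round, either of the matrix [17] or of a subspace that is already close to the estimate [18]. We need neither restriction.

The recursion behind Theorem 2 comes from [3], which builds on [19]. Our perturbation plays the role of the fixed-share step of [20].

## 3 Preliminaries

### 3.1 Notations and assumptions

- $\|\cdot\|$ is the Euclidean norm or the operator norm. Logarithms are natural, and $n\ge2$.
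- $\ell=\log(2nT)$ and $\epsilon=1/(2n^2T^2)$.
- $r_t=f_t(\mathbf x_t)-\lambda_t\ge0$ and $\delta_t=\|\mathbf u_t-\mathbf u_{t-1}\|$. The upper bounds hold for every choice of the minimizers $\mathbf u_t$.
- $\Pi_V$ is the orthogonal projector onto a subspace $V$.
- A term with a zero denominator is read as $+\infty$.

A query returns $\mathbf A_t\mathbf z=\frac12\nabla f_t(\mathbf z)$ for a chosen $\mathbf z$. The $K$ queries of round $t$ may be adaptive, and they are the learner's only feedback. Learners may be randomized and have unlimited memory.

**Assumption 1** (Oblivious environment). The symmetric matrices $0\preceq\mathbf A_t\preceq\mathbf I$ are fixed before the game. This is assumed throughout.

**Assumption 2** (Eigengap). The second smallest eigenvalue of $\mathbf A_t$ is at least $\lambda_t+\gamma$, where $0\le\gamma\le1/2$. For $\gamma=0$ this is no restriction.

**Assumption 3** (Known optimal values). The learner is given the numbers $\lambda_t$.

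Our one-query results do not use Assumption 3.

### 3.2 Algorithm

**Algorithm 1.** Perturbed online gradient descent.

*Require:* polynomials $p_t$ of degree at most $K$, and any unit vector $\mathbf y_0$.

For $t=1,\dots,T$:

1. Draw $\boldsymbol\xi_t$ with independent standard Cauchy coordinates.
2. Submit $\mathbf x_t=(\mathbf y_{t-1}+\epsilon\boldsymbol\xi_t)/\|\mathbf y_{t-1}+\epsilon\boldsymbol\xi_t\|$.
3. Set $\mathbf y_t=p_t(\mathbf A_t)\mathbf x_t/\|p_t(\mathbf A_t)\mathbf x_t\|$, or $\mathbf y_t=\mathbf x_t$ if the denominator is zero.

For $p_t(s)=1-\eta s$, this is a normalized gradient step. It queries one gradient, at the submitted point, and needs $O(n)$ further time and memory.

## 4 A global analysis framework

### 4.1 High-level thought

Let $\mathbf B_t$ be a positive multiple of $p_t(\mathbf A_t)$ with $\|\mathbf B_t\|\le1$, and define
$$g_t=-\log\|\mathbf B_t\mathbf x_t\|\ge0 .$$
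A submission with large regret is shrunk by $\mathbf B_t$, so it suffices to bound $\sum_tg_t$. Following [3], we separate two contributions.

1. The part $R^{\mathrm o}$ comes from the environment. It measures the decay of a product of the $\mathbf B_t$ and does not involve the iterates.
2. The part $R^{\mathrm m}$ comes from the method. It is the price of finding the direction that this product preserves best.

We bound $R^{\mathrm o}$ by applying the unrolled recursion to an auxiliary vector that starts exactly at a minimizer. The actual iterate need not be close to a minimizer.

### 4.2 Meta framework

In this section, the $\mathbf B_t$ do not depend on the perturbations.

**Theorem 1.** *Fix $1\le a\le b\le T$ and real matrices $\boldsymbol\Delta_a,\dots,\boldsymbol\Delta_{b-1}$. Suppose that*
$$\mathbf M=\mathbf B_b(\mathbf I+\boldsymbol\Delta_{b-1})\mathbf B_{b-1}\cdots(\mathbf I+\boldsymbol\Delta_a)\mathbf B_a$$
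*is nonzero. Then $\mathbb E\sum_{t=a}^bg_t\le R^{\mathrm o}+R^{\mathrm m}$, where*
$$R^{\mathrm o}=-\log\|\mathbf M\|,\qquad R^{\mathrm m}=\log\frac1\epsilon+\frac{b-a+1}T+\frac1\epsilon\sum_{t=a}^{b-1}\|\boldsymbol\Delta_t\| .$$

**Remark 1.** The interval and the matrices $\boldsymbol\Delta_t$ exist only in the analysis. We take $\boldsymbol\Delta_t=0$ except in Theorem 6.

**Theorem 2.** *Suppose that $\mathbf B_t\mathbf u_t=\mathbf u_t$ and $\|\mathbf B_t\mathbf z\|\le\rho\|\mathbf z\|$ for all $t$ and all $\mathbf z\perp\mathbf u_t$, where $0<\rho\le1$. Then*
$$\mathbb E\sum_{t=1}^Tg_t\le3\ell\Big(1+\min\Big\{\mathcal P_T^\ast,\ \frac{1+\rho}{1-\rho}\mathcal S_T^\ast\Big\}\Big).$$

**Remark 2.** The analysis in [3] assumes that all nonzero drifts have comparable sizes. Theorem 2 needs no such assumption.

## 5 Optimal query complexity for eigenvector tracking

We begin with one query per round.

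**Theorem 3.** *Under Assumption 2, Algorithm 1 with $p_t(s)=1-s/2$ satisfies*
$$\mathbb E R_T^\ast\le12\,\ell\,\big(1+\min\{\mathcal P_T^\ast,\ 4\mathcal S_T^\ast/\gamma\}\big).$$

For $K$ queries, let $m=\min\{K,\lceil\gamma^{-1/2}\rceil\}$, $J=\lfloor K/m\rfloor$ and $\nu=2m+1$. Define
$$\psi(s)=\prod_{j=1}^m\Big(1-\frac{s}{\sin^2(j\pi/\nu)}\Big),\qquad N_K(P,S)=1+\min\Big\{P,\Big(1+\frac1{K^2\gamma}\Big)S\Big\}.$$

**Theorem 4.** *Let Assumption 2 hold. Let $\sigma_t$ be numbers, independent of the perturbations, with $\max\{0,\lambda_t-\nu^{-2}\}\le\sigma_t\le\lambda_t$. Algorithm 1 with $p_t(s)=\psi(s-\sigma_t)^J$ satisfies*
$$\mathbb E R_T^\ast\le C\Big(1+\frac{\ell}{1+K\sqrt\gamma}\Big)N_K(\mathcal P_T^\ast,\mathcal S_T^\ast)$$
*for an absolute constant $C$. Under Assumption 3, one may take $\sigma_t=\lambda_t$.*

The second factor counts how often the target can be lost, and the first is the cost of finding it again. The next theorem shows that the two must be multiplied. Since $\mathcal P_T^\ast\le\sqrt{T\mathcal S_T^\ast}$, the condition $P\le\sqrt{TS}$ below loses no generality.

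**Theorem 5.** *There are absolute constants $c,n_0>0$ with the following property. Let $0\le P\le\sqrt{TS}$ and*
$$n\ge\max\big\{n_0,\ (K\min\{T,1/\gamma\})^{20}\big\}.$$
*For every randomized learner with $K$ queries per round, some sequence satisfying Assumption 2, with $\lambda_t=0$, $\mathcal P_T^\ast\le P$ and $\mathcal S_T^\ast\le S$, forces*
$$\mathbb E R_T^\ast\ge c\min\Big\{T,\ \Big(1+\frac{\log n}{1+K\sqrt\gamma}\Big)N_K(P,S)\Big\}.\tag{1}$$

**Corollary 1.** *Suppose also that $T\le n^{O(1)}$. Under Assumption 3, the minimax expected regret has the order of (1) for every $K$. For $K=1$, the same holds without Assumption 3.*

*Proof.* We have $\ell=O(\log n)$ and $R_T^\ast\le T$, so Theorems 3 and 4 give the upper bounds. Theorem 5 applies even under Assumption 3, because its optimal values are all zero. ∎

**Remark 3.** In this regime, suppose that only the path length is constrained. Then one query is as good, up to constants, as any $K\le\gamma^{-1/2}$. In contrast, the coefficient of the squared path length decreases as $K^{-2}$ over the same range.

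**Remark 4.** Assumption 3 can be removed at the price of $O(m\ell)$ more queries per round. For a positive definite matrix, $j$ Lanczos steps from a uniformly random vector estimate the largest eigenvalue from below. The relative error exceeds $\delta$ with probability at most $1.648\sqrt n\,e^{-\sqrt\delta(2j-1)}$ [21]. Apply this to $2\mathbf I-\mathbf A_t$ with $\delta=1/(2\nu^2)$ and fresh randomness. It yields a valid $\sigma_t$ with probability at least $1-T^{-2}$, and failures add at most $1$ to the expected regret.

The framework also covers comparators that are not minimizers.

**Theorem 6.** *Given $P\ge0$, let $\mu_0=\sqrt{(1+P)\ell/(T\log(2T))}$. Draw $\mu$ once from the density proportional to $\mu^{-2}(1+\mu)^{-2}$ on $[\mu_0,\infty)$. Run Algorithm 1 with $p_t(s)=1-\frac{2\mu}{1+\mu}s$. For all fixed unit vectors $\mathbf v_1,\dots,\mathbf v_T$ with $\sum_{t<T}\|\mathbf v_{t+1}-\mathbf v_t\|\le P$,*
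$$\mathbb E\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf v_t)\big)\le4\sqrt{T(1+P)\,\ell\,\log(2T)} .$$

**Remark 5.** Diagonal matrices give the experts problem. Applying its standard lower bound [22] on $1+\lfloor P/\sqrt2\rfloor$ blocks gives $\Omega(\sqrt{T(1+P)\log n})$ when $(1+P)\log n\le T$, even with full information. Thus Theorem 6 is optimal up to logarithmic factors. Unlike [4], it requires the budget $P$ in advance.

## 6 Conclusion

A single perturbed gradient step per round tracks an eigenvector from any starting point, under arbitrary drift, with optimal regret in high dimension. With known optimal values, we obtain the optimal regret for every query budget. Without them, our bounds for general $K$ match up to a logarithmic factor in the number of queries. All guarantees are in expectation against oblivious environments.

## Proof of theorems.

**Proof of Theorem 1.** Choose a unit vector $\mathbf w_{b+1}$ with $\|\mathbf M^\top\mathbf w_{b+1}\|=\|\mathbf M\|$. Put $\boldsymbol\Delta_b=0$ and $\mathbf w_t=\mathbf B_t(\mathbf I+\boldsymbol\Delta_t)^\top\mathbf w_{t+1}$. Then $\|\mathbf w_a\|=\|\mathbf M\|$, so all $\mathbf w_t$ and $\mathbf B_t$ are nonzero. In particular, $\mathbf B_t\mathbf x_t\ne0$ almost surely, and
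$$\langle\mathbf w_{t+1},(\mathbf I+\boldsymbol\Delta_t)\mathbf y_t\rangle=e^{g_t}\langle\mathbf w_t,\mathbf x_t\rangle.\tag{2}$$
Let $\Phi_t=\mathbb E\log|\langle\mathbf w_t,\mathbf x_t\rangle|$. By Lemma 1, it is finite, and $\Phi_a\ge\log(\epsilon\|\mathbf M\|)-1/T$.

The absolute value of the left side of (2) is at most
$$\max\{|\langle\mathbf w_{t+1},\mathbf y_t\rangle|,\ \epsilon\|\mathbf w_{t+1}\|\}\,(1+\|\boldsymbol\Delta_t\|/\epsilon).$$
For $a\le t<b$, Lemma 1 applied conditionally on $\mathbf y_t$ therefore gives
$$\Phi_{t+1}\ge\Phi_t+\mathbb Eg_t-\|\boldsymbol\Delta_t\|/\epsilon-1/T .$$
For $t=b$, equation (2) gives $0\ge\Phi_b+\mathbb Eg_b$. Adding these inequalities proves the theorem. ∎

**Proof of Theorem 2.** Fix an interval $[a,b]$. Let $\mathbf z_a=\mathbf u_a$ and $\mathbf z_t=\mathbf B_t\mathbf z_{t-1}$, so that $\|\mathbf z_t\|\le1$. Write $\alpha_t=\langle\mathbf u_t,\mathbf z_t\rangle$ and $e_t=\|\mathbf z_t-\alpha_t\mathbf u_t\|$. Then $\alpha_a=1$ and $e_a=0$.

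The distance from $\mathbf z_{t-1}$ to $\mathbb R\mathbf u_t$ is at most $e_{t-1}+\delta_t$. Hence $e_t\le\rho(e_{t-1}+\delta_t)$, and unrolling gives
$$e_{t-1}\le\sum_{a<s<t}\rho^{t-s}\delta_s .$$
Since $\mathbf B_t$ is symmetric and fixes $\mathbf u_t$,
$$\begin{aligned}\alpha_t=\langle\mathbf u_t,\mathbf z_{t-1}\rangle&=\alpha_{t-1}(1-\delta_t^2/2)+\langle\mathbf u_t-\mathbf u_{t-1},\mathbf z_{t-1}-\alpha_{t-1}\mathbf u_{t-1}\rangle\\&\ge\alpha_{t-1}-\delta_t^2/2-\delta_te_{t-1}.\end{aligned}$$
Summing over $t$, and using $2\delta_s\delta_t\le\delta_s^2+\delta_t^2$ for the second entry of the minimum, we obtain
$$1-\alpha_b\le\frac12\sum_{a<s,t\le b}\rho^{|s-t|}\delta_s\delta_t\le\frac12\min\Big\{\Big(\sum_{a<t\le b}\delta_t\Big)^2,\ \frac{1+\rho}{1-\rho}\sum_{a<t\le b}\delta_t^2\Big\}.\tag{3}$$

Let $(\chi_t)$ be whichever of the sequences $(\delta_t)$ and $(\frac{1+\rho}{1-\rho}\delta_t^2)$ has the smaller sum. Group the rounds by the value of $\lfloor\sum_{s=2}^t\chi_s\rfloor$. This produces $N\le1+\sum_t\chi_t$ intervals.

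On each interval, (3) gives $\|\mathbf B_b\cdots\mathbf B_a\|\ge\alpha_b\ge1/2$. Summing Theorem 1 over the intervals yields
$$\mathbb E\sum_tg_t\le N\log(2/\epsilon)+1=2N\ell+1\le3N\ell.\qquad∎$$

**Proof of Theorem 3.** Take $\mathbf B_t=(\mathbf I-\mathbf A_t/2)/(1-\lambda_t/2)$. An eigenvalue $\lambda$ of $\mathbf A_t$ becomes an eigenvalue of $\mathbf B_t$ in $[0,1-(\lambda-\lambda_t)/2]$. Thus $\|\mathbf B_t\mathbf x_t\|^2\le1-r_t/2$, which gives $r_t\le4g_t$. Apply Theorem 2 with $\rho=1-\gamma/2$. ∎

**Proof of Theorem 4.** Take $\mathbf B_t=p_t(\mathbf A_t)/p_t(\lambda_t)$, and abbreviate $N_K=N_K(\mathcal P_T^\ast,\mathcal S_T^\ast)$. Lemma 2 gives $\|\mathbf B_t\mathbf x_t\|^2\le1-\frac25r_t$, so $r_t\le5g_t$. It also shows that Theorem 2 applies with $\rho=(1-\frac25\min\{1,K^2\gamma\})^J$. Therefore
$$\mathbb E\sum_tg_t\le15\,\ell N_K.\tag{4}$$

**Case 1.** If $J\le3$, then $K\sqrt\gamma<8$. The claim follows from $r_t\le5g_t$ and (4).

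**Case 2.** If $J\ge4$, then $m=\lceil\gamma^{-1/2}\rceil$ and $K\sqrt\gamma\ge4$. Moreover, $\rho=(3/5)^J\le1/6$ and $\log(1/\rho)\ge K\sqrt\gamma/8$.

Let $d_t=\operatorname{dist}(\mathbf x_t,\mathbb R\mathbf u_t)$, so that $r_t\le d_t^2$. Distinguishing whether $2g_t\le\log(1/\rho)$, we find
$$\operatorname{dist}(\mathbf y_t,\mathbb R\mathbf u_t)^2\le\min\{1,\rho^2e^{2g_t}d_t^2\}\le\rho d_t^2+\frac{2g_t}{\log(1/\rho)} .$$
The triangle inequality now gives
$$d_{t+1}^2\le3\rho d_t^2+\frac{6g_t}{\log(1/\rho)}+3\delta_{t+1}^2+3\|\mathbf x_{t+1}-\mathbf y_t\|^2 .$$
Summing and using Lemma 1,
$$\frac12\,\mathbb E\sum_td_t^2\le13+3\mathcal S_T^\ast+\frac{48}{K\sqrt\gamma}\,\mathbb E\sum_tg_t .$$
Since $\delta_t\le2$, we have $\mathcal S_T^\ast\le2N_K$. Together with (4), this proves the claim. ∎

**Proof of Theorem 5.** It suffices to give a distribution over admissible sequences that is hard for every deterministic learner. We concatenate phases from Lemma 5. Each phase uses fresh randomness and starts from the last minimizer of the previous one. The lemma applies conditionally on all earlier phases. Unused rounds repeat the last matrix and contribute nonnegative regret.

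Let $D=\min\{T,N_K(P,S)-1\}$, and let $L_{\max}$ be as in Lemma 5.

**Case 1.** If $D<72$, use one phase with $\tau=1$ and $L=\min\{T,L_{\max}\}$. Its only move precedes round 1, so both path lengths vanish. Its expected regret is at least $L/10$, which gives (1).

**Case 2.** If $D\ge72$, use $N$ phases, where
$$N=\lfloor D/72\rfloor,\qquad\tau=\lceil9N/S\rceil,\qquad L=\min\{L_{\max},\lfloor T/(2N)\rfloor\}.$$
The path length is at most $3N\le P$, and the squared path length is at most $9N/\tau\le S$. The phases fit in $T$ rounds, because $NL\le T/2$ and
$$N(\tau-1)\le9N^2/S\le9P^2/(72^2S)\le T/2 .$$

If $\tau>1$, then $1<9N/S\le\frac18(1+\frac1{K^2\gamma})$. This forces $K^2\gamma<1$, and so $\tau-1\le9N/S\le1/(4K^2\gamma)$. In either case $\tau\le\min\{T,1/\gamma\}$, and hence $K\tau\le n^{1/20}$.

Lemma 5 gives expected regret at least $NL/10\ge\frac1{10}\min\{NL_{\max},T/4\}$. Since $N\ge D/144$, this proves (1). ∎

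**Proof of Theorem 6.** For $\operatorname{Re}z\ge0$, let $\mathbf B_t(z)=\mathbf I-\frac{2z}{1+z}\mathbf A_t$. This matrix is normal, with eigenvalues $1-\lambda+\lambda\frac{1-z}{1+z}$ for $\lambda\in[0,1]$. Hence $\|\mathbf B_t(z)\|\le1$. At the real point $z=\mu$, convexity of the square gives $\|\mathbf B_t(\mu)\mathbf x_t\|^2\le1-\frac{4\mu}{(1+\mu)^2}f_t(\mathbf x_t)$. Thus
$$g_t\ge\frac{2\mu}{(1+\mu)^2}f_t(\mathbf x_t).\tag{5}$$

We now build factors that follow the comparator at $z=0$ and are almost the identity at $z=\mu$. Let $\mathbf R_t$ be a planar rotation with $\mathbf R_t\mathbf v_t=\mathbf v_{t+1}$ and $\|\mathbf R_t-\mathbf I\|=\|\mathbf v_{t+1}-\mathbf v_t\|$. Define
$$h(z)=1-\epsilon^{z/\mu_0},\qquad\mathbf C_t(z)=\mathbf R_t-h(z)^2(\mathbf R_t-\mathbf I),$$
$$\Psi(z)=e^{-2Ph(z)}\,\mathbf v_T^\top\mathbf B_T(z)\mathbf C_{T-1}(z)\mathbf B_{T-1}(z)\cdots\mathbf C_1(z)\mathbf B_1(z)\mathbf v_1 .$$
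On the right half-plane, $|1-h|\le1$, and so $|h|^2\le2\operatorname{Re}h$. It follows that $\|\mathbf C_t\|\le\exp(2\|\mathbf R_t-\mathbf I\|\operatorname{Re}h)$, and therefore $|\Psi|\le1$.

At zero, we have $\mathbf B_t=\mathbf I$, $\mathbf B_t'=-2\mathbf A_t$, $\mathbf C_t=\mathbf R_t$ and $\mathbf C_t'=0$. Consequently $\Psi(0)=1$ and
$$-\frac12\Psi'(0)=\sum_tf_t(\mathbf v_t)+\frac{P\log(1/\epsilon)}{\mu_0}.$$

For real $\mu\ge\mu_0$, we have $1-\epsilon\le h(\mu)\le1$. The matrices $\boldsymbol\Delta_t=\mathbf C_t(\mu)-\mathbf I=(1-h(\mu)^2)(\mathbf R_t-\mathbf I)$ therefore satisfy $\sum_t\|\boldsymbol\Delta_t\|\le2\epsilon P$. The corresponding product in Theorem 1 has norm at least $|\Psi(\mu)|$.

Let $\mathcal L(\mu)$ be the learner's expected total loss given $\mu$. By Theorem 1 and (5),
$$\frac{2\mu}{(1+\mu)^2}\mathcal L(\mu)\le\log\frac1\epsilon+1+2P-\log|\Psi(\mu)| .$$
Multiply by $\mu_0/(2\mu^3)$, integrate over $[\mu_0,\infty)$, and use Lemma 6. This gives
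$$Z\,\mathbb E\mathcal L(\mu)\le\frac{\log(1/\epsilon)+1+2P}{4\mu_0}-\frac12\Psi'(0)\le\sum_tf_t(\mathbf v_t)+\frac{2(1+P)\ell}{\mu_0},$$
where
$$Z=\int_{\mu_0}^\infty\frac{\mu_0\,d\mu}{\mu^2(1+\mu)^2}\ge\mu_0\int_{\mu_0}^\infty\Big(\frac1{\mu^2}-\frac2{\mu(1+\mu)}\Big)d\mu=1-2\mu_0\log\Big(1+\frac1{\mu_0}\Big).$$
Since $0\le\mathcal L\le T$ and $\mu_0\ge T^{-1/2}$, the expected regret is at most $2\mu_0T\log(2T)+2(1+P)\ell/\mu_0$. Substituting $\mu_0$ finishes the proof. ∎

## Proof of lemmas.

**Lemma 1.** *Let $\mathbf y$ be a unit vector, let $\mathbf w\ne0$, and let $\mathbf x=(\mathbf y+\epsilon\boldsymbol\xi)/\|\mathbf y+\epsilon\boldsymbol\xi\|$ with $\boldsymbol\xi$ as in Algorithm 1. Then*
$$\mathbb E\log|\langle\mathbf w,\mathbf x\rangle|\ge\log\max\{|\langle\mathbf w,\mathbf y\rangle|,\epsilon\|\mathbf w\|\}-\frac1T,\qquad\mathbb E\|\mathbf x-\mathbf y\|^2\le\frac4T .$$

*Proof.* The variable $\langle\mathbf w,\boldsymbol\xi\rangle$ is Cauchy with scale $\|\mathbf w\|_1\ge\|\mathbf w\|$. The Poisson formula for $\log|z|$ in the upper half-plane gives
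$$\mathbb E\log|\langle\mathbf w,\mathbf y+\epsilon\boldsymbol\xi\rangle|=\tfrac12\log\big(\langle\mathbf w,\mathbf y\rangle^2+\epsilon^2\|\mathbf w\|_1^2\big).$$
Since $\mathbb E|\xi_i|^{1/2}=\sqrt2$, we have $\mathbb E\sqrt{\epsilon\|\boldsymbol\xi\|}\le n\sqrt{2\epsilon}=1/T$. The two claims now follow from
$$\log\|\mathbf y+\epsilon\boldsymbol\xi\|\le\sqrt{\epsilon\|\boldsymbol\xi\|},\qquad\|\mathbf x-\mathbf y\|^2\le4\min\{1,\epsilon\|\boldsymbol\xi\|\}^2\le4\sqrt{\epsilon\|\boldsymbol\xi\|}.\qquad∎$$

**Lemma 2.** *If $0\le s_0\le\nu^{-2}$ and $s_0\le s\le1$, then $\psi(s_0)>0$ and*
$$|\psi(s)|/\psi(s_0)\le1-\tfrac25\min\{1,m^2(s-s_0)\}.$$

*Proof.* Comparing zeros and values at $0$ gives $\psi(\sin^2\phi)=\sin(\nu\phi)/(\nu\sin\phi)$. In particular, $\psi'(0)=-(\nu^2-1)/6$. The first zero $s_1=\sin^2(\pi/\nu)$ lies in $[4/\nu^2,\pi^2/\nu^2]$. On $[0,s_1]$, all factors of $\psi$ lie in $[0,1]$ and decrease. Hence $\psi(s_0)\ge1+s_0\psi'(0)\ge5/6$.

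For $s\le s_1$, the first factor alone bounds the ratio by $1-(s-s_0)/s_1\le1-\frac25m^2(s-s_0)$. For $s\ge s_1$, we have $|\psi(s)|\le1/(\nu\sin(\pi/\nu))\le2/(3\sqrt3)$, so the ratio is below $3/5$. ∎

**Lemma 3** (A version of the reduction in [13]). *Fix a unit vector $\mathbf u_0$, a random sequence $\mathbf A_1,\dots,\mathbf A_{T_0}$ with $n>1+(2K+1)T_0$, and a deterministic learner. Let $\mathbf O$ be independent and uniform among the orthogonal matrices fixing $\mathbf u_0$. Run the learner on $\mathbf O\mathbf A_t\mathbf O^\top$, and multiply all its submissions, queries and answers by $\mathbf O^\top$.*

*This run can be generated from $(K+1)T_0$ independent standard Gaussian vectors $\mathbf h_i$ and auxiliary randomness, all independent of $(\mathbf A_t)$, so that each submission or query:*

1. *lies in the span of $\mathbf u_0$, the $\mathbf h_i$ and the earlier answers;*
2. *is a function of this randomness and the earlier answers.*

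*Proof.* Condition on $(\mathbf A_t)$ and reveal $\mathbf O$ only as needed. At any time, $\mathbf O$ is known on the span $V$ of $\mathbf u_0$ and the earlier vectors. Conditionally, it is a uniform isometry from $V^\perp$ onto $(\mathbf OV)^\perp$.

The learner's next vector is determined by what has been revealed. Its component in $\mathbf OV$ has a known preimage. The preimage of the remaining component has a uniform direction in $V^\perp$, which we generate by normalizing $\Pi_{V^\perp}\mathbf h_i$ for a fresh $i$. We then enlarge $V$.

If the vector is a query $\mathbf z$, we generate the image of $\Pi_{V^\perp}\mathbf A_t\mathbf z$ in the same way from an auxiliary Gaussian vector, and enlarge $V$ again. Both properties follow by induction. ∎

The next two lemmas need some notation. For a subspace $F$ and a unit vector $\mathbf u\notin F$, let
$$c(\mathbf u,F)=\max_{0\ne\mathbf x\in F}\frac{|\langle\mathbf x,\mathbf u\rangle|}{\|\mathbf x-\langle\mathbf x,\mathbf u\rangle\mathbf u\|},\qquad\mathcal K(\mathbf A,F)=F+\mathbf AF+\dots+\mathbf A^KF .$$
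Thus $c(\mathbf u,F)$ is the cotangent of the angle between $\mathbf u$ and $F$, and $\operatorname{dist}(\mathbf u,F)^{-2}=1+c(\mathbf u,F)^2$.

Let $\varphi(s)=\mathsf T_K\big(\frac{1+\gamma-2s}{1-\gamma}\big)$, where $\mathsf T_K$ is the Chebyshev polynomial. It equals $(-1)^j$ at the nodes
$$s_j=\tfrac{1+\gamma}2-\tfrac{1-\gamma}2\cos\tfrac{j\pi}K\in[\gamma,1],\qquad j=0,\dots,K .$$
Let $l_j$ be the value at $0$ of the $j$-th Lagrange polynomial for these nodes. Since $(-1)^jl_j\ge0$,
$$\Gamma:=\sum_j|l_j|=\varphi(0)=\cosh\big(2K\operatorname{artanh}\sqrt\gamma\big),\qquad\log\Gamma\le\min\{3K\sqrt\gamma,\,4K^2\gamma\}.\tag{6}$$
Put $w_j=|l_j|/\Gamma$, so that $\sum_jw_j=1$.

**Lemma 4.** *Let $G\subseteq F$ be a subspace orthogonal to $\mathbf u$, and let $W=(G+\mathbb R\mathbf u)^\perp$. Let $\Pi_0,\dots,\Pi_K$ be the projectors of an orthogonal decomposition of $W$, and set*
$$\mathbf A=\Pi_G+\sum_{j=0}^Ks_j\Pi_j.\tag{7}$$
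*If $\|\Pi_j\mathbf z\|^2\ge\beta w_j\|\mathbf z\|^2$ for some $\beta>0$, all $j$ and all $\mathbf z\in\Pi_WF$, then*
$$c(\mathbf u,\mathcal K(\mathbf A,F))\le\Gamma\beta^{-1/2}c(\mathbf u,F).$$

*Proof.* Any $\mathbf x\in\mathcal K(\mathbf A,F)$ is the sum of a vector in $G$ and $\sum_{i\le K}\mathbf A^i\mathbf z_i$, with $\mathbf z_i\in F\cap G^\perp$. Put $\mathbf z(s)=\sum_is^i\mathbf z_i\in F\cap G^\perp$. Then $\Pi_j\mathbf x=\Pi_j\mathbf z(s_j)$, and
$$\langle\mathbf x,\mathbf u\rangle=\langle\mathbf z(0),\mathbf u\rangle=\sum_jl_j\langle\mathbf z(s_j),\mathbf u\rangle .$$
Writing $c=c(\mathbf u,F)$ and using the Cauchy–Schwarz inequality,
$$|\langle\mathbf x,\mathbf u\rangle|\le c\,\Gamma\sum_jw_j\|\Pi_W\mathbf z(s_j)\|\le c\,\Gamma\Big(\sum_jw_j\|\Pi_W\mathbf z(s_j)\|^2\Big)^{1/2}\le c\,\Gamma\beta^{-1/2}\|\Pi_W\mathbf x\|.\qquad∎$$

**Lemma 5** (One phase). *Let $n\ge n_0$, and let $\tau,L\ge1$ be integers with*
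$$4K^2\gamma(\tau-1)\le1,\qquad K\tau\le n^{1/20},\qquad L\le L_{\max}:=1+\Big\lfloor\frac{\log n}{60(1+K\sqrt\gamma)}\Big\rfloor .$$
*For every unit vector $\mathbf u_0$, there is a random sequence of $T_0=\tau-1+L$ matrices, satisfying Assumptions 1 and 2 with $\lambda_t=0$, on which every learner has expected regret at least $L/10$. The minimizer starts from $\mathbf u_0$, moves by at most $3/\tau$ before each of the first $\tau$ rounds, and then stays fixed.*

*Proof.* We construct a sequence and present it after the random rotation of Lemma 3. All estimates below hold once $n_0$ is large enough. Put $\zeta=n^{-1/5}$ and $\beta=(1-\zeta)^2\ge e^{-3\zeta}$, and note that $KT_0\le n^{1/16}$.

*Step 1: the construction.* The environment maintains its minimizer $\mathbf u$ and a subspace $E$. Initially, $\mathbf u=\mathbf u_0$ and $E=\mathbb R\mathbf u_0$. Write
$$\mathbf u=\cos\theta\,\mathbf p+\sin\theta\,\mathbf q,$$
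with unit vectors $\mathbf p\in E$ and $\mathbf q\perp E$, and $\theta\in[0,\pi/2]$. At the start, $\theta=0$ and $\mathbf q$ is any fixed unit vector orthogonal to $\mathbf u_0$.

Before each of the first $\tau$ rounds, move $\mathbf u$ by replacing $\theta$ with $\min\{\theta+3/\tau,\pi/2\}$. Every round uses a matrix of the form (7), and there are two kinds.

- The first $\tau-1$ rounds are *hiding rounds*. They use $G=E\cap\mathbf u^\perp$ and weights $\omega_j=w_j$. Afterwards, $E$ is replaced by $\mathcal K(\mathbf A,E)$, and $\theta,\mathbf p,\mathbf q$ are recomputed for the same $\mathbf u$.
- The last $L$ rounds are *search rounds*. They use $G=\{0\}$ and $\omega_j=\frac12w_j+\frac12\mathbf 1_{j=K}$.

A hiding round adds at most $K$ dimensions to $E$, because $\mathbf A$ is the identity on $G$. Hence $n'=\dim W\ge n/2$ in every round. We draw the decomposition of $W$ uniformly at random, with ranks $n_j$ that sum to $n'$ and satisfy
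$$n_j\ge(1-\zeta)\omega_jn'+\frac{\zeta n'}{2(K+1)} .$$
Such integers exist, since the right sides sum to $n'-\zeta n'/2\le n'-(K+1)$. Nothing in this construction depends on the learner.

*Step 2: the good event.* In the coordinates of Lemma 3, let $F$ be the span of $E$, all the $\mathbf h_i$, and the answers from completed rounds. Then $\dim F\le d:=5KT_0$. The next submission lies in $F$, and after that round the new subspace $F^+$ lies in $\mathcal K(\mathbf A,F)$. Given the past, which determines $F$, the new decomposition of $W$ is uniform.

Consider a uniform projector of rank $n_j$ in dimension $n'$. Its mean is $(n_j/n')\mathbf I$, and in any fixed orthonormal basis its entries have variance at most $2n_j/n'^2$. Apply Markov's inequality to the squared Frobenius deviation of its compression to $\Pi_WF$. With probability at least $1-2d^2/(\zeta^2n_j)$, we get
$$\|\Pi_j\mathbf z\|^2\ge\beta\omega_j\|\mathbf z\|^2\quad\text{for all }\mathbf z\in\Pi_WF.\tag{8}$$
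Over all rounds and all $j$, the failure probability is $O((KT_0)^4/(\zeta^3n))=O(n^{-3/20})$.

Initially, we also have $\mathbb E\|\Pi_F\mathbf q\|^2\le d/(n-1)$. So, with probability at least $1/2$, inequality (8) always holds and initially $\|\Pi_F\mathbf q\|^2\le\zeta$. We work on this event.

*Step 3: the minimizer becomes orthogonal to $E$.* Write $c_E=c(\mathbf u,E)$ and $c_F=c(\mathbf u,F)$. A superscript $+$ denotes the value after a round. In a hiding round,
$$\Gamma c_E\le c_E^+\le\Gamma\beta^{-1/2}c_E,\qquad c_F^+\le\Gamma\beta^{-1/2}c_F.\tag{9}$$
The upper bounds are Lemma 4. The lower bound is trivial if $c_E=0$. Otherwise $\mathbf p\perp G$, and applying $\varphi(\mathbf A)$ to $\mathbf p$ multiplies its $\mathbf u$-component by $\Gamma$ while preserving the norm of its $W$-component.

The derivative of $\theta$ with respect to $\log\cot\theta$ has absolute value at most $1/2$. By (6) and (9), the hiding rounds therefore decrease $\theta$ by at most $\frac12(\tau-1)\log(\Gamma\beta^{-1/2})\le1$ in total. Without the cap, the moves would add $3>1+\pi/2$, so some move reaches $\theta=\pi/2$. In any later hiding round $G=E$, and $E$ and $\mathbf u$ stay fixed. Hence $c_E=0$ when the search begins.

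*Step 4: the minimizer becomes almost orthogonal to $F$.* Let $Q=\operatorname{dist}(\mathbf q,F)^{-2}$. Initially $\log Q\le3\zeta$, and moves do not change $Q$. Since $E\subseteq F$, we have $\operatorname{dist}(\mathbf u,F)=\sin\theta\,\operatorname{dist}(\mathbf q,F)$. After the first move, it follows that $Q=(1+c_F^2)/(1+c_E^2)$.

By (9) and Bernoulli's inequality, a hiding round gives
$$Q^+\le\frac1\beta\cdot\frac{1+\Gamma^2c_F^2}{1+\Gamma^2c_E^2}\le\frac{1+\Gamma^2(Q-1)}\beta\le\frac{Q^{\Gamma^2}}\beta .$$
Thus $\log Q^+\le\Gamma^2\log Q+3\zeta$. Since $\Gamma^{2(\tau-1)}\le e^2$, unrolling gives $\log Q\le3e^2\tau\zeta$. When the search begins, we conclude that $c_F^2=Q-1\le n^{-1/10}$.

*Step 5: the search is costly.* Apply Lemma 4 with $\beta/2$ in place of $\beta$. Each search round multiplies $c_F^2$ by at most $2\Gamma^2/\beta\le e^{6(1+K\sqrt\gamma)}$. By the choice of $L_{\max}$, we have $c_F\le1$ at the start of every search round.

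The submission $\mathbf x\in F$ therefore satisfies $\|\Pi_W\mathbf x\|^2\ge1/2$. Since $s_K=1$ and $\omega_K\ge1/2$, inequality (8) gives
$$\mathbf x^\top\mathbf A\mathbf x\ge\|\Pi_K\mathbf x\|^2\ge\beta/4\ge1/5 .$$
The regret is thus at least $L/5$ on the good event, and it is always nonnegative. ∎

**Lemma 6.** *Let $\Psi$ be analytic on $\operatorname{Re}z>-1$ and real on the real axis. Suppose that $\Psi(0)=1$ and $|\Psi|\le1$ on $\operatorname{Re}z\ge0$. Then, for every $a>0$,*
$$\int_a^\infty\frac{-\log|\Psi(x)|}{x^3}\,dx\le\frac{-\Psi'(0)}a .$$

*Proof.* The canonical factorization of bounded analytic functions [23, Chapter II] gives, for $x>0$,
$$-\log|\Psi(x)|=c_0x+\int\frac{x}{x^2+y^2}\,d\omega(y)+\sum_k\log\Big|\frac{x+\bar z_k}{x-z_k}\Big| .$$
Here $c_0\ge0$, $\omega$ is a nonnegative measure, and the $z_k$ are the zeros in the open right half-plane.

Each term or integrand $V(x)$ is nonnegative. By Fatou's lemma, the slopes $V'(0)=\lim_{x\downarrow0}V(x)/x$ have total at most $-\Psi'(0)$. So it suffices to prove $\int_a^\infty V(x)x^{-3}dx\le V'(0)/a$ for each one. For the first two kinds, this follows from $V(x)\le xV'(0)$.

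For a zero $z_k=re^{i\phi}$, we have $V'(0)=2\cos\phi/r$. Let $H(x)=\log|\frac{1+x}{1-x}|$. Convexity of $\operatorname{artanh}$ on $[0,1)$ gives
$$V(x)=\operatorname{artanh}\frac{2xr\cos\phi}{x^2+r^2}\le\cos\phi\;H(x/r).$$
Finally, for $b>0$,
$$\int_b^\infty\frac{H(x)}{x^3}\,dx=\frac1b+\frac{1-b^2}{2b^2}H(b)\le\frac2b .$$
The identity is checked by differentiation and extends continuously to $b=1$. The inequality is immediate for $b\ge1$, and follows from $H(b)\le2b/(1-b^2)$ for $b<1$. Taking $b=a/r$ and rescaling proves the claim. ∎
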